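\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\BD}{\mathcal{BD}}

\title{Bessel matrices through partial sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgado, Orera and Pe\~na proved that the collocation matrix of the first $n$ Bessel polynomials at $n$ increasing positive nodes is strictly totally positive. They also proved that its eigenvalues, singular values and inverse, and the solutions of linear systems with right-hand sides of alternating signs, can be computed from the nodes to high relative accuracy. We give a short proof of this theorem. The matrix arises from a scaled Vandermonde matrix by adding a column to the next one $(n-1)^2$ times, and one three-term identity shows that each addition keeps the initial minors positive and accurately computable. The same argument covers the reverse Bessel polynomials.
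\end{abstract}

\section{Introduction}

Krall and Frink \cite{KF} studied the Bessel polynomials in connection with the wave equation in spherical coordinates. These polynomials and their reversals are also used in number theory, in probability and in the design of electrical filters (see \cite{G}). Interpolation in either basis leads to collocation matrices that can be very ill conditioned, so that general-purpose methods may lose every digit of the small eigenvalues and singular values.

Total positivity offers a remedy. A matrix is \emph{totally positive} (TP) if it has no negative minor, and \emph{strictly totally positive} (STP) if every minor is positive. Once the bidiagonal factorization of a nonsingular TP matrix is known to high relative accuracy (HRA), Koev's algorithms \cite{K1,K2} solve several algebraic problems to HRA. In \cite{DOP}, Delgado, Orera and Pe\~na proved that Bessel collocation matrices at increasing positive nodes are STP and can be treated in this way. They write such a matrix as $VA^T$, where $V$ is a Vandermonde matrix and $A$ contains the coefficients of the polynomials. An induction gives closed forms for the entries at every stage of the Neville elimination of $A$. They then apply the strict total positivity of $V$, a theorem on products of STP and TP matrices, and Koev's algorithm for the bidiagonal factorization of a product. Later work treats Wronskian matrices of Bessel polynomials \cite{MPR}, generalized Bessel triangles \cite{Z}, and general polynomial collocation matrices through Schur polynomials \cite{DMR}.

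The proof in this paper needs neither the elimination nor those three results. Up to a scaling of its columns, $A$ is the triangle $\binom{j+k}{2k}$, and these numbers are iterated partial sums. So it is enough to know the Vandermonde determinant and the effect of adding one column to the next. We quote two general theorems: the description of STP matrices by their initial minors, and the accuracy of the algorithms that start from a bidiagonal factorization.

The ingredients have precedents. The binomial form of the coefficients is displayed in \cite{DOP}, although the proof there does not exploit it. The triangle $\binom{j+k}{2k}$ is the Riordan array of the Morgan-Voyce polynomials, and it is TP by a theorem of Chen and Wang \cite{CW}. Our partial sums are an instance of the known block factorization of such arrays (see \cite[(1.3)]{CFR}). Koev \cite{K2} showed that a column addition can be performed accurately on a bidiagonal factorization. We prove the version that we need from a classical determinantal identity, used in the manner of Fomin and Zelevinsky \cite{FZ}. Our contribution is to combine these ideas into a short proof of the whole theorem.

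Section \ref{sec:aux} states the quoted theorems and deals with column additions. Section \ref{sec:bes} proves the main result, Theorem \ref{thm:main}, and Section \ref{sec:rev} proves its analogue for the reverse polynomials. Section \ref{sec:alg}, on which the proofs do not depend, gives an algorithm and an example.

\section{Auxiliary results}\label{sec:aux}

Rows and columns are numbered from $0$. For an $n\times n$ matrix $X$, let $\Delta_k(j)$ be the minor with rows $0,\ldots,k-1$ and columns $j,\ldots,j+k-1$, and let $\Delta_0(j)=1$. These minors of $X$, together with those of $X^T$, are the \emph{initial minors} of $X$. The following result is due to Gasca and Pe\~na (Theorem 4.1 of \cite{GP1} and Section 4 of \cite{GP2}; see also Lemma 6 and Theorems 9 and 13 of \cite{FZ}).

\begin{theorem}\label{thm:GP}
If the initial minors of $X$ are positive, then $X$ is STP and
\[
X=F_{n-1}\cdots F_1\,\mathrm{diag}(\beta_{00},\ldots,\beta_{n-1,n-1})\,G_1\cdots G_{n-1}.
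\]
Here $F_s$ and $G_s$ differ from the identity only in the entries $(F_s)_{i,i-1}=\beta_{i,i-s}$ and $(G_s)_{i-1,i}=\beta_{i-s,i}$, $s\le i<n$. The parameters are
\begin{equation}\label{eq:BD}
\beta_{kk}=\frac{\Delta_{k+1}(0)}{\Delta_k(0)},\qquad
\beta_{k,k+j}=\frac{\Delta_{k+1}(j)\,\Delta_k(j-1)}{\Delta_k(j)\,\Delta_{k+1}(j-1)}\quad(j\ge1),
\end{equation}
and $\beta_{k+j,k}$ is given by the second formula applied to $X^T$.
\end{theorem}

As in \cite{K2}, we write $\BD(X)=(\beta_{ij})$. Statements about accuracy refer to the standard model of floating point arithmetic, with exact input data and no overflow or underflow. The next result is due to Koev \cite{K1,K2}; for the inverse see also \cite{MM}.

\begin{theorem}\label{thm:K}
Let $X$ be STP and let $\BD(X)$ be known to HRA. Then the eigenvalues, the singular values and the inverse of $X$ can be computed to HRA, and so can the solution of $Xy=b$ when the entries of $b$ alternate in sign.
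\end{theorem}

Our input data are nodes $0<t_0<\cdots<t_{n-1}$. Call a function of the nodes \emph{admissible} if it is built by sums, products and quotients from positive integers, the $t_i$, and the differences $t_j-t_i$ with $i<j$. An admissible quantity is positive. It is also computed to HRA, because only input data are subtracted; this is the criterion used in \cite{DOP,K2}.

An \emph{elementary addition} $E_m(c)$ on a list $(f_0,\ldots,f_{n-1})$ replaces $f_m$ by $f_m+cf_{m-1}$, where $1\le m<n$ and $c$ is a positive integer.

\begin{proposition}\label{prop}
Let $d_0,\ldots,d_{n-1}$ be positive integers, and suppose that $N$ elementary additions turn $(d_0,d_1x,\ldots,d_{n-1}x^{n-1})$ into $(p_0,\ldots,p_{n-1})$. If $0<t_0<\cdots<t_{n-1}$, then $P=(p_j(t_i))_{0\le i,j<n}$ is STP, and $\BD(P)$ can be computed to HRA in $O(n^3+nN)$ operations.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:GP}, it suffices to show that the initial minors are admissible. For the starting matrix $W=(d_jt_i^j)$, the minor on $k$ consecutive rows and columns with upper left corner $(i,j)$ is a scaled Vandermonde determinant,
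\begin{equation}\label{eq:van}
\prod_{0\le r<k}d_{j+r}\,t_{i+r}^{\,j}\prod_{0\le r<s<k}(t_{i+s}-t_{i+r}),
\end{equation}
which is admissible.

Now apply $E_m(c)$ to the columns of a matrix whose initial minors are admissible. A minor can change only if it uses column $m$ but not column $m-1$. The initial minors of this kind are the $\Delta_k(m)$ with $1\le k\le n-m$. They become $\Delta_k(m)+c\,\Gamma_k$, where $\Gamma_k$ is the minor with rows $0,\ldots,k-1$ and columns $m-1,m+1,\ldots,m+k-1$. We have $\Gamma_1=\Delta_1(m-1)$, and the three-term Pl\"ucker identity
\begin{equation}\label{eq:pl}
\Delta_k(m)\,\Gamma_{k+1}=\Delta_{k+1}(m)\,\Gamma_k+\Delta_{k+1}(m-1)\,\Delta_k(m+1),\qquad 1\le k<n-m,
\end{equation}
shows by induction that every $\Gamma_k$ is admissible. Hence so are the new initial minors.

To verify \eqref{eq:pl}, let $w_j$ be column $j$ restricted to rows $0,\ldots,k$. Cramer's rule gives
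\[
\Delta_{k+1}(m)\,w_{m-1}-\Gamma_{k+1}\,w_m+\cdots+(-1)^{k+1}\Delta_{k+1}(m-1)\,w_{m+k}=0 .
\]
Apply the linear form $w\mapsto\det(w,w_{m+1},\ldots,w_{m+k-1})$, taken on rows $0,\ldots,k-1$. It annihilates the omitted terms and sends $w_{m-1}$, $w_m$, $w_{m+k}$ to $\Gamma_k$, $\Delta_k(m)$, $(-1)^{k-1}\Delta_k(m+1)$, respectively. This is \eqref{eq:pl}.

Each of the $n^2$ initial minors of $W$ is found from one of the preceding order in $O(n)$ operations, and each addition costs $O(n)$ operations.
\end{proof}

\section{Bessel polynomials and matrices}\label{sec:bes}

The \emph{Bessel polynomials} are $B_j(x)=\sum_{k=0}^j a_{jk}x^k$, $j\ge0$, where
\begin{equation}\label{eq:coef}
a_{jk}=\frac{(j+k)!}{2^k(j-k)!\,k!}=\binom{j+k}{2k}d_k,\qquad
d_k=\frac{(2k)!}{2^kk!}=\prod_{r=1}^k(2r-1).
\end{equation}

For $0\le s<n$, let the \emph{sweep} $S_s$ consist of $E_{s+1}(1),\ldots,E_{n-1}(1)$, in this order. It replaces $f_j$ by the partial sum $f_s+\cdots+f_j$ for every $j\ge s$. The sweep $S_{n-1}$ is empty.

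\begin{theorem}\label{thm:sums}
The sweeps $S_{n-1},S_{n-1},\ldots,S_2,S_2,S_1,S_1,S_0$, performed in this order, turn $(d_0,d_1x,\ldots,d_{n-1}x^{n-1})$ into $(B_0,\ldots,B_{n-1})$. They contain $(n-1)^2$ elementary additions.
\end{theorem}

\begin{proof}
Represent a list by $\sum_jf_jz^j$ modulo $z^n$. Then $S_s$ keeps the terms of degree less than $s$ in $z$ and divides the rest by $1-z$. By linearity, we may follow each term $d_kx^kz^k$ separately. The sweeps with $s>k$ do not affect it, and each of the remaining $2k+1$ sweeps divides it by $1-z$. So it becomes
\[
\frac{d_kx^kz^k}{(1-z)^{2k+1}}=\sum_{j\ge k}\binom{j+k}{2k}d_kx^kz^j .
\]
Summing over $k$, the coefficient of $z^j$ is $B_j(x)$. The number of additions is $2\sum_{s=1}^{n-1}(n-1-s)+(n-1)=(n-1)^2$.
\end{proof}

For instance, when $n=3$ the nonempty sweeps give
\[
(1,x,3x^2)\to(1,x,x+3x^2)\to(1,x,2x+3x^2)\to(1,1+x,1+3x+3x^2).
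\]

\begin{definition}
The \emph{Bessel matrix} with nodes $0<t_0<\cdots<t_{n-1}$ is $M=(B_j(t_i))_{0\le i,j<n}$.
\end{definition}

We can now prove the main theorem of \cite{DOP}.

\begin{theorem}\label{thm:main}
For all nodes $0<t_0<\cdots<t_{n-1}$, the Bessel matrix $M$ is STP, and $\BD(M)$ can be computed from the nodes to HRA in $O(n^3)$ operations. All the eigenvalues and singular values of $M$, its inverse, and the solution of $My=b$ for any $b$ with alternating signs can be computed to HRA.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:sums}, Proposition \ref{prop} applies with $N=(n-1)^2$ and gives the first assertion. Theorem \ref{thm:K} then gives the second.
\end{proof}

A system of functions on an interval is called STP if its collocation matrices at increasing nodes are STP.

\begin{corollary}
The system $(B_0,\ldots,B_{n-1})$ is STP on $(0,+\infty)$.
\end{corollary}

\begin{remark}
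The results of \cite{DOP} on the lower triangular matrix $A=(a_{jk})$ were not needed, but they can be recovered briefly. By Theorem \ref{thm:sums}, $A$ is a product of nonsingular nonnegative bidiagonal matrices, so it is nonsingular and TP. Next, put $\lambda_j=j(j+1)/2$. Since $\lambda_j-\lambda_r=(j-r)(j+r+1)/2$,
\[
a_{jk}=\frac1{k!}\prod_{r=0}^{k-1}(\lambda_j-\lambda_r).
\]
Thus $A$ is a scaled collocation matrix of a Newton basis, a class factored in \cite{KMRR}. Its minor with rows $j-k,\ldots,j$ and columns $0,\ldots,k$ is a Vandermonde determinant divided by $0!\,1!\cdots k!$. The Neville pivot $\pi_{jk}$ is the quotient of this minor by the one obtained on deleting its last row and column \cite{GP1}. Therefore
\[
\pi_{jk}=\frac1{k!}\prod_{r=1}^k(\lambda_j-\lambda_{j-r})=\frac1{2^k}\prod_{r=1}^k(2j+1-r),\qquad k\le j .
\]
So the diagonal pivots are $d_j$, and the multipliers are
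\[
\frac{\pi_{jk}}{\pi_{j-1,k}}=\frac{2j(2j-1)}{(2j-k)(2j-k-1)},\qquad k<j .
\]
After a shift of indices, this is the bidiagonal factorization of $A$ found in \cite{DOP}.
\end{remark}

\section{Reverse Bessel polynomials and matrices}\label{sec:rev}

The \emph{reverse Bessel polynomials} are $B^r_j(x)=\sum_{k=0}^ja_{jk}x^{j-k}$. They satisfy the classical recurrence (see \cite{G})
\begin{equation}\label{eq:rec}
B^r_0=1,\qquad B^r_1=1+x,\qquad B^r_j=x^2B^r_{j-2}+(2j-1)B^r_{j-1}\quad(j\ge2).
\end{equation}
Indeed, comparing coefficients of $x^{j-k}$ reduces it to the identity
\[
(j+k)(j+k-1)=(j-k)(j-k-1)+2k(2j-1).
\]
The recurrence supplies the elementary additions at once. It expresses the same reduction from order $n$ to order $n-2$ that is found in \cite{DOP} by elimination.

\begin{theorem}\label{thm:rsums}
The list $(B^r_0,\ldots,B^r_{n-1})$ is obtained from $(1,x,\ldots,x^{n-1})$ by $\lfloor n^2/4\rfloor$ elementary additions.
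\end{theorem}

\begin{proof}
This is clear for $n\le2$. For $n>2$, apply the induction hypothesis to the last $n-2$ entries to reach $(1,x,x^2B^r_0,\ldots,x^2B^r_{n-3})$. By \eqref{eq:rec}, the additions $E_1(1),E_2(3),\ldots,E_{n-1}(2n-3)$ then produce the required list. The total is $\lfloor(n-2)^2/4\rfloor+n-1=\lfloor n^2/4\rfloor$.
\end{proof}

\begin{definition}
The \emph{reverse Bessel matrix} with nodes $0<t_0<\cdots<t_{n-1}$ is $M_r=(B^r_j(t_i))_{0\le i,j<n}$.
\end{definition}

\begin{theorem}
For all nodes $0<t_0<\cdots<t_{n-1}$, every conclusion of Theorem \ref{thm:main} holds with $M_r$ in place of $M$.
\end{theorem}

\begin{proof}
Combine Theorem \ref{thm:rsums}, Proposition \ref{prop} with all $d_k=1$, and Theorem \ref{thm:K}.
\end{proof}

\begin{corollary}
The system $(B^r_0,\ldots,B^r_{n-1})$ is STP on $(0,+\infty)$.
\end{corollary}

\section{Algorithm and numerical example}\label{sec:alg}

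The proof of Proposition \ref{prop} is already an algorithm. Since minors can be very large, an implementation should store the quotients \eqref{eq:BD} instead. By \eqref{eq:van}, the starting values are
\begin{equation}\label{eq:start}
\BD(W)_{ij}=
\begin{cases}
t_i\,d_j/d_{j-1}, & i<j,\\[2pt]
d_i\prod_{r=0}^{i-1}(t_i-t_r), & i=j,\\[2pt]
\prod_{r=1}^{j}\dfrac{t_i-t_{i-r}}{t_{i-1}-t_{i-1-r}}, & i>j.
\end{cases}
\end{equation}

Let primes denote values after $E_m(c)$. By \eqref{eq:BD}, only $u_k=\beta_{k,k+m}$ and $v_k=\beta_{k,k+m+1}$ change, and $u_k'v_k'=u_kv_k$. Identity \eqref{eq:pl}, which also holds for $k=0$ with $\Gamma_0=0$, gives
\[
u_k'=u_k+g_k,\qquad g_k=c\,\frac{\Delta_k(m-1)\,\Delta_k(m+1)}{\Delta_k(m)\,\Delta'_k(m)} .
\]
Here $g_0=c$, and $g_{k+1}=g_kv_k/u_k'$ by \eqref{eq:BD}. This is a recurrence of the quotient-difference type used in \cite{K1,K2}. With the sweeps of Theorem \ref{thm:sums} it gives Algorithm \ref{alg}. For $M_r$, take all $d_k=1$, run through the additions $E_m(c)$ of Theorem \ref{thm:rsums}, and start each one with $g=c$.

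\begin{algorithm}[ht]
\caption{Computation of $\BD(M)$ to HRA by partial sums}\label{alg}
\begin{algorithmic}
\Require $0<t_0<\cdots<t_{n-1}$
\Ensure $\beta=\BD(M)$
\State $\beta\gets\BD(W)$ from \eqref{eq:start}, with $d_k$ as in \eqref{eq:coef}
\For{$s=n-1,n-1,\ldots,1,1,0$}
  \For{$m=s+1:n-1$}
    \State $g\gets1$
    \For{$k=0:n-1-m$}
      \State $u\gets\beta_{k,k+m}$;\quad $\beta_{k,k+m}\gets u+g$
      \If{$k+m<n-1$}
        \State $q\gets\beta_{k,k+m+1}/\beta_{k,k+m}$;\quad $\beta_{k,k+m+1}\gets qu$;\quad $g\gets qg$
      \EndIf
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

As an example in exact arithmetic, take the nodes $1,2,3$. The four additions have $m=2,2,1,2$, and $(\beta_{01},\beta_{02},\beta_{12})$ takes the values
\[
(1,3,6)\to(1,4,6)\to(1,5,6)\to(2,\tfrac52,\tfrac{17}2)\to(2,\tfrac72,\tfrac{17}2).
\]
The result agrees with a direct evaluation of \eqref{eq:BD}:
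\[
M=\begin{pmatrix}1&2&7\\1&3&19\\1&4&37\end{pmatrix},\qquad
\BD(M)=\begin{pmatrix}1&2&7/2\\1&1&17/2\\1&1&6\end{pmatrix}.
\]
We have not run floating point experiments. Tests of the computations that start from $\BD(M)$ and $\BD(M_r)$ are reported in \cite{DOP}.

\end{document}
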